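\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\D}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{The sharp threshold for compressed sensing of measures on curved
submanifolds from multilevel Fourier measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random Fourier measurements per dyadic band are needed to
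stably recover measures concentrated on a fixed smooth $s$-dimensional
submanifold $E$ of the torus, of finite type and finite area. Recovery is by
minimization of the total variation norm, which uses no knowledge of $E$. All
bands are sampled, so the resolution is infinite. The critical number of
measurements in the $j$th band is $2^{js}$ times the area of $E$ times an
explicit constant, with no logarithmic factor. For example, if $E$ is a
hypersurface and the frequencies $\pm\omega$ are sampled with probability
$\lambda/|\omega|$, then recovery is almost surely stable when $\lambda$ exceeds
the area of $E$, and almost surely unstable otherwise. We also find the best
stability constant and, for hypersurfaces whose normals have a smooth positive
density, the optimal angular distribution of the samples.
\end{abstract}

\section{Introduction}

The signals met in imaging are sparse in a particular way. Their fine detail lies
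on edges, filaments or membranes, so the fraction of significant wavelet
coefficients falls geometrically from one scale to the next. Adcock, Hansen and
Roman \cite{Quest} argued that the Fourier transform should therefore be
subsampled at a different rate in each dyadic band. For one-dimensional Haar
wavelets at resolution $n$, with $k_j$ significant coefficients at scale $j$,
they proved in \cite{Note} that
\begin{equation}\label{old}
m_j \gtrsim \Big(k_j+\sum_{l\neq j}2^{-|j-l|/2}k_l\Big)\log(\epsilon^{-1})\log(n)
\end{equation}
random frequencies in the $j$th band suffice, where $\epsilon$ controls the
failure probability. This leaves two questions. How many measurements per band
are really needed as the resolution grows? And which sampling density is best
for a given structure?

Later work has treated general wavelets and infinite dimensions \cite{AHPR},
uniform recovery \cite{LiAdcock}, gradient sparsity \cite{ADX} and approximation
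rates \cite{ABK,Siegel}; see also \cite{KW}. These guarantees contain logarithmic
factors and unspecified constants, and the adapted densities of \cite{ABB,Ruetz}
are obtained by optimizing sufficient conditions. Exact thresholds are known for
Gaussian matrices \cite{DT}, and for certain Fourier matrices when the support is
random \cite{Projection}. Recovery of measures by norm minimization has been
studied mainly for point sources \cite{CFG,dCG}; see \cite{BL} for other singular
measures. We know of no exact threshold for multilevel sampling of a prescribed
geometric structure.

In this paper we answer both questions at infinite resolution, for random
sampling of measures concentrated on a curved $s$-dimensional submanifold $E$.
Such measures are sparse in levels: if $E$ is compact, only
$k_j\asymp 2^{js}$ dyadic cubes of side $2^{-j}$ meet it, and only these carry
Haar coefficients. The decoder minimizes the total variation norm, the continuum
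form of the $\ell^1$ norm of the signal itself. We compute an explicit number
$\kappa$ from $E$ and the sampling density, and prove that recovery is almost
surely stable if $\kappa<1$ and almost surely unstable if $\kappa\geq1$. For a
circle and the sampling scheme of \cite{Note}, in a symmetric two-dimensional
form, the condition is
\[
\lim_{j\to\infty}\frac{m_j}{k_j}>\frac{3\pi^2\log 2}{8}\approx 2.57 .
\]
The result is a counterpart in positive codimension of Landau's density theorem
\cite{Landau}, with area in place of volume and with the support unknown to the
decoder. Like \eqref{old}, it is nonuniform: $E$ is fixed before the frequencies
are drawn.

\section{Preliminaries}

Let $\bbT^d=\bbR^d/\bbZ^d$ and $e_\omega(x)=e^{2\pi i\omega\cdot x}$. For a finite
complex Borel measure $\mu$ on $\bbT^d$, write
\[
\hat\mu(\omega)=\int e_{-\omega}\D\mu,\qquad \|\mu\|=|\mu|(\bbT^d).
\]
Functions in $L^1(\bbT^d)$ are identified with measures, and
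$B_R=\{\omega\in\bbZ^d:|\omega|_\infty\leq R\}$.

Let $E\subset\bbT^d$ be a nonempty embedded $C^\infty$ submanifold of dimension
$s<d$, without boundary, whose surface measure $\sigma$ is finite. It need not be
compact or connected, so corners and crossings can be removed from a piecewise
smooth set. Let $N_x$ be its normal space at $x$. We call $E$ \emph{curved} if
$s\geq1$ and $E$ is of finite type, meaning that no affine hyperplane has contact
of infinite order with $E$ at any point. Examples are hypersurfaces with nowhere
vanishing second fundamental form, and real analytic submanifolds with no open
piece inside a hyperplane.

We next describe the measurements. A \emph{sampling density} is a positive even
function $q\in C^\infty(\bbR^d\setminus\{0\})$ such that
\[
q(2\xi)=2^{s-d}q(\xi).
\]
Put $p_0=1$ and $p_\omega=\min\{q(\omega),1/2\}$ for $\omega\neq0$. The random set
$\Omega\subset\bbZ^d$ contains each pair $\{\omega,-\omega\}$ independently with
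probability $p_\omega$. For real signals this symmetry costs nothing, and it makes
the number of frequencies equal to the number of real measurements. The band
\[
W_j=\{\omega\in\bbZ^d:2^{j-1}<|\omega|\leq 2^j\}
\]
contains on the order of $2^{js}$ points of $\Omega$ on average. The number of
samples that see $E$ at a point $x$ is measured by
\begin{equation}\label{Lambda}
\Lambda(x)=\frac1{\log2}\int_{\{\xi\in N_x:\,1<|\xi|\leq2\}}q(\xi)\D\xi ,
\end{equation}
where $\mathrm{d}\xi$ is Lebesgue measure on $N_x$. This function is smooth on $E$
and lies between two positive constants.

\begin{remark}
We write $a\lesssim b$ when $a\leq Cb$. The constant may depend on $d$, $E$, $q$
and on objects declared fixed, but never on the scale parameters $j$, $J$ and $R$.
Logarithms are natural.
\end{remark}

\section{Main theorem}

Given data $y$ with $\|y-\hat\mu\|_{\ell^2(\Omega)}\leq\eta$, we reconstruct $\mu$
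by solving
\begin{equation}\label{BP}
\min_z\|z\|\quad\text{s.t.}\quad\|y-\hat z\|_{\ell^2(\Omega)}\leq\eta
\end{equation}
over all complex measures on $\bbT^d$. Minimizers exist by weak* compactness. We
say that recovery is \emph{stable on $E$} if there is a constant $C$ such that,
when $\eta=0$, we have $\|\mu^\#-\mu\|\leq C|\mu|(E^c)$ for every $\mu$ and every
minimizer $\mu^\#$. In particular, all measures carried by $E$ are then recovered
exactly. Define
\begin{equation}\label{kappa}
\kappa=\Big(2(d-s)\int_E\frac{\mathrm{d}\sigma(x)}{\Lambda(x)}\Big)^{1/2}.
\end{equation}

\begin{theorem}\label{main}
Let $E$ be curved and let $q$ be a sampling density. The following hold with
probability one.
\begin{itemize}
\item[(a)] If $\kappa<1$, then for all $\mu$, $y$ and $\eta$ as above, every
minimizer $\mu^\#$ of \eqref{BP} satisfies
\begin{equation}\label{error}
\|\mu^\#-\mu\|\leq\frac{2(1+\kappa)}{1-\kappa}\,|\mu|(E^c)+\frac{4\kappa}{1-\kappa}\,\eta .
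\end{equation}
The first constant cannot be lowered, even for $\mu\geq0$ and $\eta=0$.
\item[(b)] If $\kappa\geq1$, then recovery is not stable on $E$, even for $\mu\geq0$.
\item[(c)] The supremum of $\mu(E)-\mu'(E)$, over probability measures with
$\hat\mu=\hat\mu'$ on $\Omega$, equals $\min\{1,2\kappa/(1+\kappa)\}$.
\item[(d)] Replace $\Omega$ by $\Omega\setminus B_R$ and let $\eta=0$. If
$\kappa<1$, then for every $R$ each measure carried by $E$ is the unique minimizer
for its own data. If $\kappa>1$, then for all large $R$ the measure $\sigma$ is not
a minimizer for its own data.
\end{itemize}
Moreover, (a)--(c) remain true when any finite number of nonzero frequencies are
added to or removed from $\Omega$.
\end{theorem}

Part (c) involves no decoder. It says that for $\kappa\geq1$ the data cannot
distinguish a probability measure lying almost entirely on $E$ from one that gives
$E$ no mass. By the last sentence, fully sampling finitely many coarse bands does
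not move the threshold.

We record two consequences. The first concerns a fixed number of uniformly chosen
frequencies per band, as in \cite{Note}. Let $v_n$ be the volume of the unit ball
of $\bbR^n$.

\begin{corollary}\label{bands}
Let $E$ be curved. Let $\Omega$ consist of $0$ and, independently for each $j$, of
$m_j/2$ pairs $\pm\omega$ chosen uniformly from $W_j$, where
$2^{-js}m_j\to\bar m\in(0,\infty)$. Then almost surely recovery is stable on $E$ if
and only if
\[
\bar m>m_*:=2\log(2^{d-s})\,\frac{v_d\,(1-2^{-d})}{v_{d-s}\,(1-2^{s-d})}\,\sigma(E).
\]
\end{corollary}

A circle of radius $r$ has $m_*=3\pi^2r\log2$ and meets $k_j\sim8r2^j$ dyadic
squares of side $2^{-j}$. This gives the constant quoted in the introduction. The
formula for $m_*$ resembles the Gaussian threshold $2k\log(N/k)$ for $k$-sparse
vectors in $\bbR^N$ with $k\ll N$ \cite{DT}. At scale $j$ the ratio $N/k$ has order
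$2^{j(d-s)}$, but in $m_*$ only its growth over a single level appears.

\begin{corollary}\label{angular}
Let $E$ be a curved hypersurface with unit normal $n(x)$, and let
$q(\xi)=\lambda(\xi/|\xi|)/|\xi|$ with $\lambda$ smooth, positive and even. Then
almost surely recovery is stable on $E$ if and only if
\[
\kappa^2=\int_E\frac{\mathrm{d}\sigma(x)}{\lambda(n(x))}<1 .
\]
Suppose also that the normals have a smooth positive even density $g$, in the sense
that $\int_Ef(n)\D\sigma=\int_{S^{d-1}}fg$ for all even continuous $f$. For a given
budget $\int_{S^{d-1}}\lambda$, the value of $\kappa$ is smallest exactly when
$\lambda$ is proportional to $\sqrt g$. Stability can be achieved if and only if
the budget exceeds $\big(\int_{S^{d-1}}\sqrt g\big)^2$.
\end{corollary}

The budget is the natural cost here, since the expected number of samples with
$|\omega|\leq R$ is asymptotic to $\frac{R^{d-1}}{d-1}\int_{S^{d-1}}\lambda$.

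Curvature ensures that a single sample has little influence. Without it we do not
determine the exact threshold, but three times the density is enough.

\begin{proposition}\label{flat}
Let $0\leq s<d$, with $E$ not necessarily curved, and put
$\kappa'=\sqrt2\kappa+\kappa^2/3$. If $\kappa'<1$, which holds when
$\kappa^2\leq1/3$, then almost surely \eqref{error} holds with $\kappa'$ in place
of $\kappa$.
\end{proposition}

\begin{remark}
Suppose that $\eta=0$ and only the finite set $\Omega\cap B_R$ is used. As
$R\to\infty$, every weak* limit point of the minimizers is feasible for \eqref{BP},
and is a minimizer by lower semicontinuity of the norm. In case (a), the
finite-sample reconstructions of a measure carried by $E$ therefore converge to it
weak*. We do not prove a rate.
\end{remark}

\section{Proof of Theorem \ref{main}}

\subsection{Setup}

As usual in compressed sensing, stability is governed by a null space property
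\cite[Ch.~4]{FR}. We shall show that the following two statements hold almost
surely.
\begin{itemize}
\item[$(i)$] If $\nu$ is a complex measure and $\hat\nu$ vanishes at all but
finitely many points of $\Omega$, then
\[
|\nu|(E)\leq\kappa\,|\nu|(E^c).
\]
\item[$(ii)$] For every $t>\max\{1,1/\kappa\}$ and every $R_*$, there is a real
measure $\nu$ with $\hat\nu=0$ on $\Omega\cup B_{R_*}$, such that $\nu|_E$ is a
probability measure and $|\nu|(E^c)\leq t$.
\end{itemize}

The same mechanism produces the constant in both. For $(i)$ we test $\nu$ against
a random Fourier series whose variance grows by a fixed amount per band. Its large
values can be ignored when they occur on a set of dimension less than $s$, because
$\nu$ cannot charge such a set. For $(ii)$ we build a measure on these large values
by a multiplicative cascade, and the errors are summable as long as its dimension
exceeds $s$. This use of exceptional points and random products is borrowed from
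Kahane's multiplicative chaos \cite{Kahane}. Prescribing Fourier coefficients by
a product goes back to Riesz products.

Let $\delta_\omega$ be the indicator of $\omega\in\Omega$, and let
$I=\int_E\Lambda^{-1}\D\sigma$, so that $\kappa^2=2(d-s)I$. To a fixed real
$\phi\in C_c^\infty(E)$ we associate
\[
a_\omega=\widehat{\phi\sigma}(\omega),\qquad V=\int_E\phi^2\Lambda\D\sigma .
\]
We use three standard facts. First, if $E$ is curved, then by
\cite[Ch.~VIII, \S3.2]{Stein} there is $\alpha>0$, depending on $\phi$, with
\begin{equation}\label{decay}
|a_\omega|\lesssim(1+|\omega|)^{-\alpha}.
\end{equation}
Second, let $S$ be a sum of independent centred real random variables, each bounded
in modulus by $b$, with $\Var S\leq v$. Bernstein's inequality
\cite[Thm.~2.10]{BLM} states that
\begin{equation}\label{bernstein}
\bbP\big(|S|>\sqrt{2v\tau}+b\tau/3\big)\leq2e^{-\tau},\qquad\tau>0 .
\end{equation}
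Third, let $\mathcal D_j$ be the half-open dyadic cubes of side $2^{-j}$. Sobolev's
inequality on each cube and Parseval's identity give, for smooth $u$,
\begin{equation}\label{sobolev}
\sum_{Q\in\mathcal D_j}\sup_Q|u|^2\lesssim2^{jd}\sum_\omega(1+2^{-j}|\omega|)^{2d}|\hat u(\omega)|^2 .
\end{equation}

\subsection{The energy in each band}

Fix a smooth, radial, nonincreasing function $\chi$ on $\bbR^d$, equal to $1$ for
$|\xi|\leq1$ and to $0$ for $|\xi|\geq2$. Put $\beta(\xi)=\chi(\xi)-\chi(2\xi)$ and
$\beta_j(\xi)=\beta(2^{-j}\xi)$. Then $\beta_j\geq0$ and
$\sum_{j\in\bbZ}\beta_j=1$ away from the origin. Let
\[
G_j=\sum_{\omega\neq0}q(\omega)\beta_j(\omega)e_\omega .
\]
The next lemma is a version of the Agmon--H\"ormander asymptotics \cite{AH}.

\begin{lemma}\label{mean}
The functions $|G_j|*(|\phi|\sigma)$, $j\geq0$, are uniformly bounded. As
$j\to\infty$, the value $G_j*(\phi\sigma)(x)$ tends to $\Lambda(x)\phi(x)\log2$ if
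$x\in E$, and to $0$ otherwise. Moreover,
\begin{equation}\label{energy}
\sum_\omega q(\omega)\beta_j(\omega)|a_\omega|^2\to V\log2,\qquad
\sup_{\zeta\in\bbZ^d}\sum_\omega q(\omega)\beta_j(\omega)|a_{\omega-\zeta}|^2\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be the inverse Fourier transform of $q\beta$ on $\bbR^d$, a Schwartz
function. By homogeneity and Poisson summation,
\[
G_j(x)=2^{js}\sum_{n\in\bbZ^d}\psi(2^j(x+n)),\qquad
|G_j(x)|\lesssim2^{js}\big(1+2^j\operatorname{dist}(x,0)\big)^{-d-1}.
\]
The measure $|\phi|\sigma$ gives mass $\lesssim r^s$ to every ball of radius $r$.
Summing over dyadic shells proves the uniform bound. The contribution of points at
a fixed positive distance from $x$ tends to zero, which settles the case
$x\notin\operatorname{supp}\phi$.

If $x\in E$, write $E$ near $x$ as a graph over its tangent space $T_x$ and rescale
by $2^j$. By dominated convergence the limit is
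$\phi(x)\int_{T_x}\psi=\phi(x)\int_{N_x}q\beta$. The measure $q\D\xi$ on $N_x$ is
invariant under doubling, so $\int_{N_x}q\beta=\Lambda(x)\log2$.

Finally, with $\phi_\zeta=e_\zeta\phi$, the second sum in \eqref{energy} equals
$\int G_j*(\phi_\zeta\sigma)\,\overline{\phi_\zeta}\D\sigma$. Both claims in
\eqref{energy} follow, the first by dominated convergence with $\zeta=0$.
\end{proof}

\subsection{Measures in the null space}

We need a crude form of the restricted isometry property. The proof uses Maurey's
empirical method as in \cite{RV,Bourgain,HR}. Those papers and \cite{BIK} give more
careful estimates, but the power of the logarithm plays no role here.

\begin{lemma}\label{rip}
Let $R\geq2$. With probability at least $1-R^{-d}$, for all complex measures $\nu$
with $\|\nu\|\leq1$, the sums
\[
S_1=\sum_{\omega\in B_R}p_\omega|\hat\nu(\omega)|^2,\qquad
S_2=\sum_{\omega\in\Omega\cap B_R}|\hat\nu(\omega)|^2
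\]
satisfy $S_1\lesssim S_2+\log^3R$ and $S_2\lesssim S_1+\log^3R$.
\end{lemma}

\begin{proof}
Let $t\in[R^{-d},1]$ be a power of two. Write
$\hat\nu(\omega)=\bbE[u\,e_{-\omega}(x)]$ for a random pair $(u,x)$ with $|u|\leq1$.
By Hoeffding's inequality and a union bound, some average of $O(t^{-2}\log R)$
functions $\omega\mapsto u\,e_{-\omega}(x)$ is within $t/8$ of $\hat\nu$ on $B_R$.
Rounding each $u$ and $x$ to a grid of mesh $cR^{-d-1}$, with $c$ small, adds at
most $t/8$. Consider the set where the rounded average has modulus at least $3t/4$.
We obtain a deterministic family of $\exp(O(t^{-2}\log^2R))$ sets such that, for
every $\nu$, one of them satisfies
\[
\{\omega\in B_R:|\hat\nu(\omega)|\geq t\}\subset A\subset
\{\omega\in B_R:|\hat\nu(\omega)|\geq t/2\}.
\]
The number $|\Omega\cap A|$ is a sum of independent variables in $[0,2]$, with mean
$p(A)=\sum_{\omega\in A}p_\omega$. By \eqref{bernstein} and a union bound, with
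probability at least $1-R^{-d}$,
\[
\big||\Omega\cap A|-p(A)\big|\leq\tfrac12p(A)+Ct^{-2}\log^2R
\]
for all $t$ and all $A$ in the corresponding family. Multiply by $t^2$ and sum over
the $O(\log R)$ values of $t$. For $|z|\leq1$ we have
$\sum_tt^21_{|z|\geq t/2}\leq6|z|^2$, and also $\sum_tt^21_{|z|\geq t}\geq|z|^2/4$
provided $|z|\geq2R^{-d}$. Coefficients smaller than $2R^{-d}$ contribute $O(1)$ to
$S_1$ and $S_2$. This gives both inequalities.
\end{proof}

Call a sequence of sets $T_j$ \emph{thin} if there is $s'<s$ such that, for all
large $j$, the set $T_j$ is a union of at most $2^{js'}$ cubes of $\mathcal D_j$.
The next lemma rests on the principle that a signed measure of finite energy does
not charge sets of small dimension; see \cite{HareR}.

\begin{lemma}\label{thin}
Almost surely, $|\nu|(\limsup_jT_j)=0$ for every thin sequence $(T_j)$ and every
real measure $\nu$ such that $\hat\nu$ vanishes at all but finitely many points of
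$\Omega$.
\end{lemma}

\begin{proof}
Almost surely the conclusion of Lemma \ref{rip} holds for all large dyadic $R$.
Work on this event and fix $\nu$. Since $p_\omega\gtrsim R^{s-d}$ on $B_R$,
\[
\sum_{\omega\in B_R}|\hat\nu(\omega)|^2\lesssim R^{d-s}\log^3R,\qquad R\geq2 .
\]
For large $j$, regard $\varphi_j(x)=\chi(2^jx/\sqrt d)$ as a function on $\bbT^d$,
and let $u_j=\nu*\varphi_j$. For every fixed $N$ we have
$|\hat\varphi_j(\omega)|\lesssim2^{-jd}(1+2^{-j}|\omega|)^{-N}$. Hence
\eqref{sobolev} gives
\[
\sum_{Q\in\mathcal D_j}\sup_Q|u_j|^2\lesssim2^{-js}j^3 .
\]
By Besicovitch's differentiation theorem, for $|\nu|$-almost every $x$ the ratio
$\nu(B(x,r))/|\nu|(B(x,r))$ tends to $1$ or $-1$ as $r\to0$. The function
$\varphi_j$ is a mixture of indicators of centred balls of radius $O(2^{-j})$. So
$|\nu|$-almost every $x$ lies in
\[
Y_j=\{x:|\nu|*\varphi_j(x)\leq2|u_j(x)|\}
\]
for all large $j$. If $Q\in\mathcal D_j$ contains a point $x\in Y_j$, then
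$|\nu|(Q)\leq|\nu|*\varphi_j(x)\leq2\sup_Q|u_j|$. By the Cauchy--Schwarz inequality,
$|\nu|(T_j\cap Y_j)\lesssim2^{j(s'-s)/2}j^{3/2}$. This is summable, and the
Borel--Cantelli lemma for $|\nu|$ finishes the proof.
\end{proof}

\subsection{The dual certificates}

\begin{lemma}\label{upper}
If $E$ is curved, then $(i)$ holds almost surely. For general $E$, it holds almost
surely with $\kappa'=\sqrt2\kappa+\kappa^2/3$ in place of $\kappa$.
\end{lemma}

\begin{proof}
It suffices to treat real $\nu$. Indeed, since $\Omega$ is symmetric, we may apply
the real case to $\re(e^{i\theta}\nu)$ and average over $\theta$.

Fix $\phi=f/\Lambda$, where $f\in C_c^\infty(E)$ is real and $|f|\leq1$. Then
$V\leq I$ and $|a_\omega|\leq I$. For large $J$, let $L=J\log2$ and
$\mathcal J=\{j:\sqrt J<j\leq J\}$, and define the real trigonometric polynomials
\[
X_J=\sum_{\omega\in\Omega}\sum_{j\in\mathcal J}\beta_j(\omega)a_\omega e_\omega,
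\qquad Z_J=X_J-\bbE X_J .
\]
We have $\int X_J\D\nu=0$ for large $J$. Also
$\bbE X_J=\sum_{j\in\mathcal J}G_j*(\phi\sigma)$. By Lemma \ref{mean}, the functions
$\bbE X_J/L$ are uniformly bounded and converge everywhere to $f1_E$. Therefore
\begin{equation}\label{pairing}
\Big|\int_Ef\D\nu\Big|\leq\limsup_{J\to\infty}\int\frac{|Z_J|}{L}\D|\nu| .
\end{equation}

\emph{The variance.} The value $Z_J(x)$ is a sum of independent centred terms, one
for each pair $\pm\omega$, bounded by $2|a_\omega|$. Since
$0\leq\sum_{j\in\mathcal J}\beta_j\leq1$,
\begin{equation}\label{variance}
\Var Z_J(x)\leq\sum_{j\in\mathcal J}\Big(\sum_\omega q(\omega)\beta_j(\omega)|a_\omega|^2+P_j(x)\Big),
\qquad P_j=\sum_\omega q(\omega)\beta_j(\omega)a_\omega^2e_{2\omega}.
\end{equation}
By \eqref{energy}, this is at most $(2I+o(1))L$ everywhere.

Consider the grid of mesh $(J2^J)^{-1}$. Apply \eqref{bernstein} with $\tau=(d+1)L$
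at its $J^d2^{Jd}$ points. Almost surely, $|Z_J|\lesssim J$ on the grid for all large
$J$. Since $Z_J$ has degree $O(2^J)$, we have
$\|\nabla Z_J\|_\infty\lesssim2^J\|Z_J\|_\infty$. It follows that, for all large $J$,
\begin{equation}\label{sup}
\|Z_J\|_\infty\lesssim J,\qquad|Z_J(x)-Z_J(x')|\lesssim1,
\end{equation}
where $x'$ is a grid point closest to $x$ in the same cube of $\mathcal D_J$.

Now let $E$ be curved. By \eqref{decay} and \eqref{energy},
$\|P_j\|_2^2\lesssim2^{j(s-d-2\alpha)}$. By \eqref{sobolev}, only
$O(j^22^{j(s-2\alpha)})$ cubes $Q\in\mathcal D_j$ have $\sup_Q|P_j|>1/j$. Their
unions $T_j$ thus form a thin sequence. Call a cube of $\mathcal D_J$ \emph{regular}
if it lies in none of the $T_j$, $j\in\mathcal J$. By Lemma \ref{thin},
$|\nu|$-almost every point lies in a regular cube for all large $J$. On regular
cubes, \eqref{variance} improves to $\Var Z_J\leq(I+o(1))L$. Moreover, by
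\eqref{decay}, the terms of $Z_J$ are uniformly $o(1)$.

\emph{The large values.} Let $K$ be a fixed set that meets $O(2^{Jr})$ cubes of
$\mathcal D_J$, where $r\geq s$, and let $\epsilon>0$. Apply \eqref{bernstein} with
$\tau=(r-s+2\epsilon)L$. At a grid point of a regular cube, the inequality
\[
|Z_J|\leq\big(\sqrt{2I(r-s+2\epsilon)}+o(1)\big)L
\]
fails with probability at most $2\cdot2^{-J(r-s+2\epsilon)}$. So the expected number
of regular cubes that meet $K$ and contain a failing grid point is
$O(J^d2^{J(s-2\epsilon)})$. By Markov's inequality and the Borel--Cantelli lemma,
almost surely there are at most $2^{J(s-\epsilon)}$ of them for all large $J$. Their
unions form a thin sequence. Using Lemma \ref{thin} and \eqref{sup}, and letting
$\epsilon\to0$ along a sequence, we get
\[
\limsup_{J\to\infty}|Z_J(x)|/L\leq\sqrt{2I(r-s)}\qquad
\text{for $|\nu|$-almost every }x\in K .
\]
For $K=\bbT^d$ we have $r=d$, and the bound is $\kappa$. For compact $K\subset E$ we
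have $r=s$, and the bound is $0$. Countably many such sets cover $E$. By
\eqref{sup} we may apply the reverse Fatou lemma in \eqref{pairing}, which gives
\[
\Big|\int_Ef\D\nu\Big|\leq\kappa\,|\nu|(E^c).
\]
None of the exceptional events depends on $\nu$. Letting $f$ run through a countable
dense subset of the real unit ball of $C_0(E)$ proves $(i)$.

For general $E$, regard every cube as regular. Use the variance bound $(2I+o(1))L$
and the bound $2I$ for the terms. The same argument then replaces $\sqrt{2I(r-s)}$
by $\sqrt{4I(r-s)}+\frac23I(r-s)$. This equals $\kappa'$ for $r=d$ and $0$ for $r=s$.
\end{proof}

\subsection{The multiplicative cascade}

In this subsection $E$ is curved, so $d\geq2$. Fix $R_*$ and let
$\Omega^+=\Omega\cup B_{R_*}$. We measure errors in the Fourier data by
\[
\|c\|_*=\inf\{\|g\|_1:g\in L^1(\bbT^d),\ \hat g=c\text{ on }\Omega^+\}.
\]
This quantity is countably subadditive. Parseval's identity and the $L^1$ bound for
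the Dirichlet kernel give
\begin{equation}\label{star}
|c_0|\leq\|c\|_*\leq\|c\|_{\ell^2(\Omega^+)},\qquad
\|\hat g1_{B_R}\|_*\lesssim\|g\|_1\log^dR .
\end{equation}
Let $\Gamma$ denote a standard normal variable. The following lemma is one step of
the cascade. It prescribes the sampled coefficients of a density in a block of
bands, and barely changes the other sampled coefficients.

\begin{lemma}\label{step}
Fix $D\geq2$, $C_0$ and $0<\gamma\leq\alpha$. Let $R\geq\max\{2,R_*\}$ and
$A=B_{DR}\setminus B_R$. Let $b$ be a deterministic sequence supported in $A$, with
$b_{-\omega}=\overline{b_\omega}$ and $|b_\omega|\leq|a_\omega|$. Put
\[
Z=\sum_{\omega\in A}(\delta_\omega-p_\omega)b_\omega e_\omega,\qquad
v=\sum_{\omega\in A}p_\omega(1-p_\omega)|b_\omega|^2 .
\]
Let $H:\bbR\to\bbR$ and its first four derivatives be bounded by $C_0$, and suppose
that
\[
\bbE H(\sqrt v\,\Gamma)=\bbE H'(\sqrt v\,\Gamma)=1 .
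\]
Let $\rho$ be a probability density on $\bbT^d$ that depends only on
$\Omega\cap B_R$ and satisfies $\|\rho\|_\infty\leq C_0R^{d-s-2\gamma}$. Then
$u=\rho\,(H(Z)-1)$ satisfies
\[
\bbE\|\hat u-b\|_*\lesssim R^{-\gamma}\log^dR,
\]
uniformly in $b$, $H$ and $\rho$.
\end{lemma}

\begin{proof}
Put $\epsilon=R^{-\gamma}$. By \eqref{decay}, \eqref{energy} and
$\|\rho\|_2^2\leq\|\rho\|_\infty$,
\begin{equation}\label{sizes}
\max_\omega|b_\omega|\lesssim\epsilon,\qquad
\sum_\omega p_\omega|b_\omega|^2\lesssim1,\qquad
\sup_{\omega\notin B_R}p_\omega\lesssim R^{s-d},\qquad
R^{s-d}\|\rho\|_2^2\lesssim\epsilon^2 .
\end{equation}
Enumerate the pairs in $A$ as $\pm\omega_1,\pm\omega_2,\ldots$, and write
$y_\omega=2\re(b_\omega e_\omega)$. Let $\bbE_i$ be the expectation conditional on
$\Omega\cap B_R$ and on $\delta_{\omega_1},\ldots,\delta_{\omega_i}$.

\emph{A decomposition.} Let $f$ be $H$ or $H'$. We claim that
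$\rho\,(f(Z)-1)=g+h$, where
\begin{equation}\label{split}
\bbE_0\|g\|_1^2\lesssim\epsilon^2,\qquad
\bbE_0\|\hat h\|_{\ell^2(S)}^2\lesssim\epsilon^2\,\Theta(S),\qquad
\Theta(S)=\sup_{\zeta\in\bbZ^d}\sum_{\omega'\in S}|a_{\omega'-\zeta}|^2,
\end{equation}
for every finite set $S$ determined by $\Omega\cap B_R$.

We first consider the mean. We have $\Var Z(x)=v+P(x)$, where
$P=\sum_\omega p_\omega(1-p_\omega)b_\omega^2e_{2\omega}$ and
$\|P\|_2^2\lesssim R^{s-d}$. Replace the terms of $Z(x)$ one at a time by centred
Gaussians of the same variance, as in Lindeberg's proof of the central limit
theorem. This changes $\bbE f(Z(x))$ by
$O(\|f'''\|_\infty\sum p_\omega|b_\omega|^3)=O(\epsilon)$. Changing the variance
from $v+P(x)$ to $v$ costs at most $\frac12\|f''\|_\infty|P(x)|$. Hence
\[
\|\rho\,(\bbE f(Z)-1)\|_1\lesssim\epsilon+\|\rho\|_2\|P\|_2\lesssim\epsilon .
\]
For the fluctuation, let $\Delta_i$ be the change in $f(Z)$ when
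$\delta_{\pm\omega_i}$ is switched from $0$ to $1$. The martingale expansion of
$f(Z)$ is
\[
f(Z)-\bbE f(Z)=\sum_i(\delta_{\omega_i}-p_{\omega_i})\,\bbE_{i-1}\Delta_i,\qquad
\Delta_i=y_{\omega_i}f'(Z)+O(|b_{\omega_i}|^2).
\]
Let $U=\rho f'(Z)$ and
$h=\sum_i(\delta_{\omega_i}-p_{\omega_i})\bbE_{i-1}[y_{\omega_i}U]$. Then $g$
consists of the mean, estimated above, and of $\rho$ times a sum of martingale
differences. At each $x$, that sum has second moment
$O(\sum p_\omega|b_\omega|^4)=O(\epsilon^2)$. Since $\rho$ is a probability density,
the bound for $g$ follows from the Cauchy--Schwarz inequality. By orthogonality of
martingale differences and Jensen's inequality,
\[
\bbE_0\|\hat h\|^2_{\ell^2(S)}
\leq2\sum_{\omega\in A}p_\omega|b_\omega|^2\sum_{\omega'\in S}\bbE_0|\hat U(\omega'-\omega)|^2
\lesssim R^{s-d}\,\Theta(S)\,\bbE_0\|U\|_2^2\lesssim\epsilon^2\Theta(S),
\]
where we substituted $\zeta=\omega'-\omega$. This proves \eqref{split}.

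We now estimate $\hat u-b$ on three ranges of frequencies.

\emph{Frequencies in $B_R$.} Let $S=\Omega^+\cap B_R$. Apply Lemma \ref{rip} to the
measures $e_\zeta\phi\sigma$ and use the second part of \eqref{energy}. This gives
$\Theta(S)\lesssim\log^3R$ outside an event of probability $R^{-d}$. Since always
$\Theta(S)\lesssim R^d$, we have $\bbE\Theta(S)\lesssim\log^3R$. By \eqref{star} and
\eqref{split} with $f=H$,
\[
\bbE\|\hat u1_{B_R}\|_*\lesssim\epsilon\log^dR+\epsilon\log^{3/2}R\lesssim\epsilon\log^dR .
\]

\emph{Frequencies outside $B_{DR}$.} Here $\delta_\omega$ is independent of $u$, so
\[
\bbE\sum_{\omega\notin B_{DR}}\delta_\omega|\hat u(\omega)|^2
\lesssim R^{s-d}\,\bbE\|u\|_2^2\lesssim\epsilon^2 .
\]

\emph{Frequencies in $A$.} Take $U=\rho H'(Z)$. A superscript $\omega$ will mean that
$\delta_{\pm\omega}$ has been set to $0$. When $\delta_\omega=1$, Taylor's formula
gives $u=u^\omega+y_\omega U+O(\rho|b_\omega|^2)$ and $U=U^\omega+O(\rho|b_\omega|)$.
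Therefore
\begin{equation}\label{four}
\hat u(\omega)-b_\omega=\widehat{u^\omega}(\omega)
+\overline{b_\omega}\,\widehat{U^\omega}(2\omega)+O(|b_\omega|^2)
+b_\omega\big(\hat U(0)-1\big).
\end{equation}
For any nonnegative function $Y$ of $\Omega$ we have
$\bbE[\delta_\omega Y^\omega]=p_\omega\bbE Y^\omega\leq2p_\omega\bbE Y$, because
$p_\omega\leq1/2$. So the first two terms of \eqref{four} have expected squared norm
in $\ell^2(\Omega\cap A)$ at most a constant times
$R^{s-d}\,\bbE(\|u\|_2^2+\|U\|_2^2)\lesssim\epsilon^2$. For the third term this
quantity is $O(\sum p_\omega|b_\omega|^4)=O(\epsilon^2)$. The expected norm of the
last term is at most
\[
\Big(\sum_\omega p_\omega|b_\omega|^2\Big)^{1/2}\big(\bbE|\hat U(0)-1|^2\big)^{1/2}\lesssim\epsilon,
\]
by \eqref{split} with $f=H'$ and $S=\{0\}$. Adding the three ranges and using
\eqref{star} completes the proof.
\end{proof}

Let $w_J$ be the Fej\'er mean of $\phi\sigma$, with coefficients
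$a_\omega\prod_{l=1}^d(1-2^{-J}|\omega_l|)_+$, and put $a^J=a-\hat w_J$. The next
lemma reproduces the samples of the fine detail $\phi\sigma-w_J$ without placing
any mass on $E$.

\begin{lemma}\label{cascade}
Let $w\in L^1(\bbT^d)$ be a fixed real function, and let
\[
M>\max\Big\{\|w\|_1,\ \sqrt{V/(2(d-s))}\Big\}.
\]
Almost surely, for all large $J$ there is a real measure $\pi$ with $|\pi|(E)=0$,
$\|\pi\|\leq M$ and $\hat\pi=\hat w+a^J$ on $\Omega^+$.
\end{lemma}

\begin{proof}
Suppose first that $V<2(d-s)$, and that $w$ is a bounded probability density
vanishing outside a compact set $K\subset E^c$. We show that almost surely there are
probability measures $\rho^J$ on $K$ with
\begin{equation}\label{special}
\|\widehat{\rho^J}-\hat w-a^J\|_*\to0\qquad\text{as }J\to\infty .
\end{equation}
Choose $0<\gamma\leq\alpha$ with $V/2<d-s-2\gamma$. Let $D$ be a large power of two,
to be fixed below, and set
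\[
R_i=D^i\,2^{\lfloor J/(d+2)\rfloor},\qquad
b^i=a^J1_{B_{R_{i+1}}\setminus B_{R_i}},\qquad i\geq0 .
\]
We have $|a^J_\omega|\leq|a_\omega|\min\{1,d\,2^{-J}|\omega|_\infty\}$. In particular,
the omitted part $a^J1_{B_{R_0}}$ has $\ell^2$ norm $O(2^{-J/2})$. Define $Z_i$ and
$v_i$ from $b^i$ as in Lemma \ref{step}. Each block meets the supports of
$\log_2D+O(1)$ of the functions $\beta_j$. By \eqref{energy}, there is $C_1\geq1$
independent of $D$ such that, for large $J$ and all $i$,
\[
v_i\leq\bar v-1,\qquad\text{where }\bar v=V\log D+C_1 .
\]

\emph{The multipliers.} Let $\varphi$ be the density of $\sqrt{\bar v}\,\Gamma$. The
ratio $\varphi(t)/\bbP(\sqrt{\bar v}\,\Gamma>t)$ is less than $1$ at $t=0$ and exceeds
$t/\bar v$ for $t>0$. So it equals $1$ at some $t\in(0,\bar v)$. Define
\[
H_i(z)=\bbP\big(z+\sqrt{\bar v-v_i}\,\Gamma>t\big)\big/\varphi(t).
\]
Then $\bbE H_i(z+\sqrt{v_i}\,\Gamma)=\bbP(z+\sqrt{\bar v}\,\Gamma>t)/\varphi(t)$. The
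value and the derivative of this function at $z=0$ both equal $1$, as Lemma
\ref{step} requires. Since $\bar v-v_i\geq1$, the first four derivatives of $H_i$ are
bounded uniformly in $i$ and $J$. Moreover,
\[
0\leq H_i\leq1/\varphi(t)\leq\sqrt{2\pi\bar v}\,e^{\bar v/2}\leq C_2D^{V/2}\sqrt{\log D},
\]
with $C_2$ independent of $D$. By the choice of $\gamma$, we can fix $D$ so large
that $2H_i\leq D^{d-s-2\gamma}$. This is where the threshold enters.

\emph{The iteration.} Let $\rho_0=w$ and $c_i=\int\rho_iH_i(Z_i)$. Set
$\rho_{i+1}=\rho_iH_i(Z_i)/c_i$ if $c_i\geq1/2$, and $\rho_{i+1}=\rho_i$ otherwise.
Each $\rho_i$ is a probability density on $K$ that depends only on
$\Omega\cap B_{R_i}$, and
\[
\|\rho_i\|_\infty\leq\|w\|_\infty D^{i(d-s-2\gamma)}\leq\|w\|_\infty R_i^{d-s-2\gamma}.
\]
Let $u_i=\rho_i(H_i(Z_i)-1)$. In both cases of the definition, by \eqref{star},
\[
\|\rho_{i+1}-\rho_iH_i(Z_i)\|_1\leq3|c_i-1|\leq3\|\hat u_i-b^i\|_* .
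\]
Lemma \ref{step} therefore gives
\[
\bbE\sum_{i\geq0}\|\hat\rho_{i+1}-\hat\rho_i-b^i\|_*
\lesssim\sum_{i\geq0}R_i^{-\gamma}\log^dR_i\lesssim R_0^{-\gamma/2}.
\]
The right-hand side is summable in $J$. Hence almost surely the sum on the left is
finite for large $J$ and tends to zero. Let $\rho^J$ be a weak* limit point of
$(\rho_i)$. It is a probability measure on $K$, and telescoping gives
\eqref{special}.

\emph{The general case.} Choose $M'<M$ that still satisfies the hypothesis. Adding
the same constant to the positive and negative parts of $w$, write
$w=M_1w^1-M_2w^2$, where $w^1,w^2$ are probability densities, $M_1,M_2>0$ and
$M_1+M_2=M'$. Since $E$ is Lebesgue null, $w^1$ and $w^2$ can be approximated
arbitrarily well in $L^1$ by densities of the special kind. Apply \eqref{special} to
these approximations, with $\phi/M'$ and $-\phi/M'$ respectively in place of $\phi$.
This is allowed because $V/M'^2<2(d-s)$. For large $J$ we obtain probability
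measures $\rho',\rho''$ on $E^c$ with
\[
\|M_1\widehat{\rho'}-M_2\widehat{\rho''}-\hat w-a^J\|_*<M-M' .
\]
Choose $g\in L^1$ with $\|g\|_1<M-M'$ whose coefficients on $\Omega^+$ equal this
error. Since $\Omega^+$ is symmetric, $g$ may be replaced by its real part. Then
$\pi=M_1\rho'-M_2\rho''-g$ has the required properties.
\end{proof}

\begin{lemma}\label{lower}
If $E$ is curved, then $(ii)$ holds almost surely.
\end{lemma}

\begin{proof}
It suffices to treat countably many $t$ and $R_*$, so fix them. Choose $M$ with
$\max\{1,1/\kappa\}<M<t$. Multiply $1/(I\Lambda)$ by smooth cutoffs increasing to $1$,
and normalize. This gives functions $\phi\geq0$ in $C_c^\infty(E)$ with
$\int\phi\D\sigma=1$ and with $V$ arbitrarily close to $1/I$. Then
$\sqrt{V/(2(d-s))}$ is close to $1/\kappa$, and we fix $\phi$ so that it is less than
$M$. Each $w_J$ is now a probability density.

Almost surely, Lemma \ref{cascade} holds simultaneously for the countably many
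functions $0,w_1,w_2,\ldots$. We apply it $n$ times, each time taking for $w$ the
coarse part left over from the previous step. With the convention $w_{J_0}=0$, we
choose $J_1,\ldots,J_n$ and $\pi_1,\ldots,\pi_n$ in turn so that
\[
|\pi_i|(E)=0,\qquad\|\pi_i\|\leq M,\qquad
\hat\pi_i=\hat w_{J_{i-1}}+a-\hat w_{J_i}\quad\text{on }\Omega^+ .
\]
The coarse parts telescope. Hence
\[
\nu=\phi\sigma-\frac1n\Big(w_{J_n}+\sum_{i=1}^n\pi_i\Big)
\]
has $\hat\nu=0$ on $\Omega^+$. Also $\nu|_E=\phi\sigma$ and $|\nu|(E^c)\leq M+1/n$,
which is at most $t$ for large $n$.
\end{proof}

\subsection{Final arguments}

We now deduce Theorem \ref{main}. Parts (a)--(c) use only $(i)$, $(ii)$ and
$0\in\Omega$. These are unaffected by changing finitely many nonzero frequencies,
which accounts for the last sentence of the theorem.

Suppose that $\kappa<1$, and let $h=\mu^\#-\mu$. Since
$\|\hat h\|_{\ell^2(\Omega)}\leq2\eta$, there is $g\in L^2$ with $\hat g=\hat h$ on
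$\Omega$ and $\|g\|_1\leq2\eta$. Apply $(i)$ to $h-g$, recalling that $E$ is Lebesgue
null, and use $\|\mu^\#\|\leq\|\mu\|$. We obtain
\[
|h|(E)\leq\kappa\big(|h|(E^c)+2\eta\big),\qquad|h|(E^c)\leq|h|(E)+2|\mu|(E^c).
\]
Thus $|h|(E)\leq\frac{2\kappa}{1-\kappa}(|\mu|(E^c)+\eta)$ and
$\|h\|\leq2|h|(E)+2|\mu|(E^c)$, which gives \eqref{error}. The same argument applies
to $\Omega\setminus B_R$ and proves the first half of (d).

For the converse statements, let $\kappa$ be arbitrary. Take $\nu=\nu_+-\nu_-$ from
$(ii)$ and put $t'=|\nu|(E^c)\leq t$. Since $\hat\nu(0)=0$, we have $t'\geq1$ and
\[
\|\nu_+\|=\|\nu_-\|=\frac{t'+1}2,\qquad\nu_+(E)=1,\qquad
\nu_+(E^c)=\frac{t'-1}2,\qquad\nu_-(E)=0 .
\]
Let $\mu=\nu_+$ and $\eta=0$. Every feasible $z$ has
$\|z\|\geq\hat z(0)=\|\nu_-\|$, so $\nu_-$ is a minimizer. Its error is $t'+1$. Any
stability constant $C$ must therefore satisfy $t'+1\leq C(t'-1)/2$, and so
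$C\geq2(t+1)/(t-1)$. Letting $t$ decrease to $\max\{1,1/\kappa\}$ proves (b) and the
optimality in (a).

Normalizing $\nu_+$ and $\nu_-$ shows that the supremum in (c) is at least
$2/(t+1)$, which tends to the stated value. Conversely, the supremum is at most $1$,
and $(i)$ gives
$|\mu-\mu'|(E)\leq\frac{\kappa}{1+\kappa}\|\mu-\mu'\|\leq\frac{2\kappa}{1+\kappa}$.
This proves (c).

Finally, let $\kappa>1$. Choose $M\in(1/\kappa,1)$ and choose $\phi$ as in the proof
of Lemma \ref{lower}. Lemma \ref{cascade} with $w=0$ gives $J$ and $\pi$ with
$\|\pi\|\leq M$ and $\hat\pi=a$ on $\Omega\setminus B_{2^J}$. For small $\epsilon>0$,
the measure $(1-\epsilon\phi)\sigma+\epsilon\pi$ has the same coefficients there as
$\sigma$, and its norm is at most $\|\sigma\|-\epsilon(1-M)$. This proves the second
half of (d), and with it Theorem \ref{main}.

\begin{proof}[Proof of Corollary \ref{bands}]
Give the pairs $\pm\omega$ independent uniform labels in $[0,1]$, and realize
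$\Omega$ by keeping the $m_j/2$ smallest labels in $W_j$. Let
\[
q_0(\xi)=\frac{\bar m\,2^{j(s-d)}}{v_d(1-2^{-d})},\qquad2^{j-1}<|\xi|\leq2^j .
\]
On $W_j$ this is asymptotic to $m_j/|W_j|$. Substituting $q_0$ in \eqref{Lambda} and
\eqref{kappa} gives $\kappa_0^2=m_*/\bar m$. Choose radial sampling densities
$q_-\leq(1-\epsilon)q_0$ and $q_+\geq(1+\epsilon)q_0$ whose values of $\kappa$ tend
to $\kappa_0$ as $\epsilon\to0$. Let $\Omega_\pm$ be the corresponding random sets,
built from the same labels. Since $m_j$ grows geometrically, \eqref{bernstein} and
the Borel--Cantelli lemma show that almost surely
$\Omega_-\subset\Omega\subset\Omega_+$ up to finitely many frequencies. Property
$(i)$ passes to supersets and $(ii)$ to subsets. Letting $\epsilon\to0$ along a
sequence, both hold for $\Omega$ with $\kappa_0$. Hence so do (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{angular}]
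Here $d-s=1$ and $\Lambda(x)=2\lambda(n(x))$, which gives the formula for $\kappa$.
If the normals have density $g$, then $\kappa^2=\int g/\lambda$. By the
Cauchy--Schwarz inequality, $\kappa^2\int\lambda\geq(\int\sqrt g)^2$, with equality
exactly when $\lambda$ is proportional to $\sqrt g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flat}]
The derivation of \eqref{error} used only $(i)$, which holds with $\kappa'$ by Lemma
\ref{upper}. If $\kappa^2\leq1/3$, then $\kappa'\leq\sqrt{2/3}+1/9<1$.
\end{proof}

\end{document}
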